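# Rare Alarms and Cost Thresholds in Dynamic Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how expensive a transmission can be before all sharing disappears in the dynamic information sharing game. Two agents observe a finite Markov chain through private sensors and are paid the conditional mutual information of what they receive. Strategies based on the common history, including constrained grim trigger, cannot support a common cost above the logarithm of the number of states. We show that agents who time their transmissions by their private observations can go far beyond this limit. As the discount factor $\delta$ tends to one, the highest common cost in any fixed model is at most $(1+o(1))\log\frac1{1-\delta}$, and fixed four-state models come arbitrarily close to this rate. We then take chains whose off-diagonal transition probabilities are all positive multiples of $\varepsilon$, full-support sensors that distinguish the states, and $1-\delta=\varepsilon^{\beta+o(1)}$. For all but countably many $\beta>0$ we determine the threshold to first order as $\varepsilon\to0$. For two states, identical binary symmetric sensors with crossover probability $0<q<1/2$, and large enough $\beta$, it is $(2q+o(1))\log(1/\varepsilon)$. The lower bounds use pure perfect Bayesian equilibria, and the upper bounds hold for all Nash equilibria.

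## I. Introduction

Autonomous sensors, network operators and firms often monitor the same changing environment. Each benefits from the measurements of the others, but each pays for its own transmissions. Sharing must then be sustained by reciprocity.

Ntemos, Pikramenos and Kalouptsidis [1] model this situation by the *Dynamic Information Sharing Game* (DISG). They prove that nothing is shared over a finite horizon. Over an infinite horizon, their *Constrained Grim Trigger* (CGT) strategies sustain sharing, under a nondegeneracy condition, when the cost is small relative to the value of an observation.

We study the opposite end of the cost range. *What is the highest cost at which some equilibrium still shares something?*

One might expect the answer to be at most $\log|\mathcal X|$, where $\mathcal X$ is the state space, since no period yields more information on average. However, an agent also observes *when* her peer transmits, and silence is free. A transmission reserved for a rare occasion on which the receiver is badly mistaken can be worth much more than $\log|\mathcal X|$. There are two obstacles to exploiting this. The sender does not see the receiver's observations, and the receiver cannot check that the sender waited for the right occasion.

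### A. Related work

The analysis in [1] characterizes equilibria within the CGT class, where actions depend only on the common history. It leaves aside infinite-horizon equilibria in which actions signal private information.

Closest in spirit is the work of Rosenberg, Solan and Vieille [2]. Their players encode information about two static, independent states in costly actions. They observe that the cost of a disclosure is unrelated to the amount disclosed, and they prove a folk theorem. We use that observation in a different problem. Here the agents track one moving state, and the object of study is the critical cost as a function of patience and of the speed of the chain.

Rare pulses over a free input symbol attain the capacity per unit cost of a channel [3], and the information carried by timing was studied in [4]. Filtering and entropy for chains with rare transitions are treated in [5], [6]. These works have no strategic agents.

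Our incentive scheme is a version of the discounted quotas of Frankel [7], which extend the linking mechanisms of [8]. Quotas or indifference of the sender also support communication about Markov states in [9]–[11], and optimality regardless of beliefs is the idea behind [12]. We do not claim these devices as new. To our knowledge, the cost thresholds and their converses are new.

### B. Contributions

We first bound the cost in every equilibrium of every finite model (Theorem 1). We then turn pairs of *alarm rules* into exact equilibria (Theorem 2) and show that the leading term $\log\frac1{1-\delta}$ of the general bound cannot be improved (Theorem 3).

The main result concerns slowly switching chains with positive jump rates and full-support sensors that distinguish the states. Outside a countable set of patience exponents, we obtain a sharp first-order threshold for the *product* of the two costs (Theorem 4). Its converse covers all randomized and interactive uses of timing and silence. For two states we evaluate the threshold explicitly (Theorem 5).

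### C. Notation

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$, and $a^+=\max\{a,0\}$. The peer of agent $n\in\{1,2\}$ is $-n$. All proofs are in the Appendix.

## II. The Information Sharing Game

We use the infinite-horizon model of [1].

**State and sensors.** The state $X_t$, $t\ge0$, is a Markov chain on a finite set $\mathcal X$, with kernel $P$ and an arbitrary common prior. Given the states, all observations are independent. The observation $Y^n_t$ of agent $n$ has law $W^n_{X_t}$ on a finite set $\mathcal Y^n$.

**Transmissions.** At time $t$ the agents simultaneously choose $A^n_t\in\{0,1\}$. The signal $Z^n_t$ is $Y^n_t$ if $A^n_t=1$ and is blank otherwise. The *common history* consists of all earlier actions and signals. Agent $n$ chooses, possibly at random, on the basis of $I^n_t$, which consists of the common history and her observations before time $t$.

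**Payoffs.** Agent $n$ maximizes $\mathbb E\sum_t\delta^t(r^n_t-c^nA^n_t)$, where $0<\delta<1$, $c^n>0$ and
$$
r^n_t=\log\frac{\mathbb P(X_t\mid I^n_t,Y^n_t,Z^{-n}_t)}{\mathbb P(X_t\mid I^n_t,Y^n_t)}.
$$

**Beliefs.** Whatever her own actions, an agent updates by Bayes' rule from her peer's strategy. After an event of probability zero she adopts the signaling-free belief of [1], which treats all past actions as exogenous. A *perfect Bayesian equilibrium* (PBE) requires optimality at every history. A *Nash equilibrium* requires it at the start.

**Definition 1.** The costs $(c^1,c^2)$ are *sustainable* if some pure PBE has a transmission with positive probability. They are *prohibitive* if no Nash equilibrium has one. The *critical cost* $c^*$ is the supremum of the common costs $c^1=c^2$ at which some PBE has one, with $\sup\emptyset=0$.

## III. Rewards and Bounds on the Cost

Define the *surprise* of agent $n$ by $S^n_t=-\log\mathbb P(X_t\mid I^n_t,Y^n_t)$, and let $H_P=\max_xH(P(\cdot|x))$.

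**Lemma 1.** *Under any strategy profile the following hold.*

1. *Given $(I^n_t,Y^n_t,Z^{-n}_t)$, the expectation of $r^n_t$ is nonnegative and is at least that of $S^n_t-\log|\mathcal X|$.*
2. $\mathbb E\{r^n_t\mid I^n_t\}\le\mathbb E\{A^{-n}_t(1+S^n_t)\mid I^n_t\}$.
3. $\mathbb E\{r^n_t\mid I^n_t\}\le c\,\mathbb E\{A^{-n}_t\mid I^n_t\}+|\mathcal X|e^{-c}$ *for every* $c>0$.
4. $\sum_{j=0}^{k-1}\delta^j\,\mathbb E\{r^n_{t+j}\mid I^n_t\}\le\log|\mathcal X|+kH_P$ *for every* $k\ge1$.

Suppose that the event $B=\{A^m_{t_0}=1\}$ has positive probability, for some agent $m$ and time $t_0$. The subsequent gains and transmission counts are
$$
G_n=\mathbb E\Big\{\sum_{t>t_0}\delta^{t-t_0}r^n_t\Bigm|B\Big\},\qquad
N_n=\mathbb E\Big\{\sum_{t>t_0}\delta^{t-t_0}A^n_t\Bigm|B\Big\}.
$$

**Lemma 2.** *In a Nash equilibrium,*
$$
G_m\ge c^m(N_m+1),\qquad G_{-m}\ge c^{-m}N_{-m}.\tag{1}
$$
*If also $G_n\le k_nN_{-n}+a(N_n+1)$, $0\le a\le k_n$ and $a<c^n$ for both $n$, then $(c^1-a)(c^2-a)\le k_1k_2$.*

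Let $g_n\le\log|\mathcal X|$ be the maximum of $I(X;Y^{-n}\mid Y^n)$ over the law of $X$.

**Theorem 1.** *Suppose that a Nash equilibrium has a transmission with positive probability.*

1. *If both strategies depend only on the common history, as CGT strategies do, then $c^1c^2\le g_1g_2$.*
2. *If all entries of $P$ are at least $p_0>0$, and $w_0$ is the least positive sensor probability, then $c^1c^2\le\big(1+\log\frac1{p_0w_0}\big)^2$.*
3. *In all cases, $c=\min\{c^1,c^2\}$ satisfies $ce^c\le2|\mathcal X|\delta/(1-\delta)$.*

Part 3 gives $c^*\le(1+o(1))\log\frac1{1-\delta}$ as $\delta\to1$ in any fixed model.

## IV. Alarm Strategies

**Definition 2.** An *alarm rule* consists of a round length $R\ge3$ and a time $\tau\in\{0,\dots,R-3\}\cup\{\infty\}$. The event $\{\tau=j\}$ must be determined by the sender's observations in periods $0,\dots,j-1$ of the round. The *yield* is the receiver's expected undiscounted reward in periods $0,\dots,R-3$ when the sender transmits only at $\tau$, with the infimum taken over the law of the initial state.

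Suppose that each agent $n$ has a rule $(R_n,\tau_n)$ and divides time into her own rounds of length $R_n$. She has a public *balance*
$$
b^n_0=1,\qquad b^n_{t+1}=\frac{b^n_t-A^n_t}{\delta}+\mathbf 1_{\{R_n\text{ divides }t+1\}}.\tag{2}
$$
Thus she owes one transmission per round, with interest. Her *quota* has two requirements:

- In the first $R_n-2$ periods of a round she transmits at most once.
- In each of the last two periods she transmits if and only if $b^n_t\ge1$.

**Definition 3.** Under the *alarm strategy*, an agent obeys her quota as long as neither quota has been violated. In the first $R_n-2$ periods of a round she transmits exactly at $\tau_n$, provided she has not yet transmitted in that round. After any violation she is silent forever.

Let $\Gamma_n$ be the yield that agent $n$ obtains from the rule of agent $-n$.

**Theorem 2.** *The alarm strategies form a PBE, and the costs are sustainable, if for $n=1,2$*
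$$
\delta^{R_n}\ge\frac34,\qquad
\frac{\Gamma_n\,\delta^{2R_{-n}}}{1-\delta^{R_{-n}}}\ge c^n\Big(4+\frac1{1-\delta^{R_n}}\Big).\tag{3}
$$

The quota gives all permitted timings exactly the same discounted cost. The sender is therefore willing to wait for her alarm, although nobody can verify it. When $R_n(1-\delta)\to0$ for both agents, (3) becomes
$$
\Gamma_n/R_{-n}\ge(1+o(1))\,c^n/R_n,\qquad n=1,2.\tag{4}
$$

**Theorem 3.** *For every $\eta\in(0,1)$ there is a fixed model, with an irreducible aperiodic chain on four states, in which all costs $c^1,c^2\le(1-\eta)\log\frac1{1-\delta}$ are sustainable when $\delta$ is close enough to one.*

In such a model, every pair of costs is sustainable for sufficiently patient agents. By Theorem 1, this requires both private timing and zeros in the kernel.

## V. Slowly Switching Chains

Throughout this section we make the following assumptions.

- $P=\mathrm{Id}+\varepsilon Q$, where $Q$ is fixed, has zero row sums and has positive off-diagonal entries.
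- The sensors are fixed, $W^n_x(y)>0$ for all $n,x,y$, and $D_n(x,x'):=D(W^n_x\|W^n_{x'})>0$ for $x\ne x'$.
- With $L=\log(1/\varepsilon)$, the discount factor satisfies $L^{-1}\log\frac1{1-\delta}\to\beta$ as $\varepsilon\to0$.

### A. The threshold

We measure time before a transmission in units of $L$. A *path* is a right-continuous step function $\xi:(-\infty,0]\to\mathcal X$ with $J(\xi)<\infty$ jumps, possibly including one at $0$. A *record* of agent $n$ is a measurable map $\nu:(-\infty,0]\to\Delta(\mathcal Y^n)$, which describes the local frequencies of her observations. Define the *energy*
$$
\Phi_n(\xi;\nu)=J(\xi)+\int_{-\infty}^0D\big(\nu(t)\,\|\,W^n_{\xi(t)}\big)\,dt.
$$
The typical record along $\xi$ is $W^n_\xi:t\mapsto W^n_{\xi(t)}$. Put
$$
V_n(\xi,x)=\inf_{\xi':\,\xi'(0)=x}\Phi_n(\xi';W^n_\xi),\qquad
s_n(\xi)=V_n(\xi,\xi(0))-\min_xV_n(\xi,x).
$$
The number $s_n(\xi)\in[0,1]$ measures, in units of $L$, the surprise of a receiver whose observations are typical. Finally, let
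$$
\kappa_n(\beta)=\sup\Big\{s_n(\xi):\ \Phi_{-n}(\xi;\nu)=\inf_{\xi'}\Phi_{-n}(\xi';\nu)\le\beta\ \text{ for some record }\nu\Big\}.\tag{5}
$$
The equality in (5) says that the sender's record points to $\xi$. The inequality says that this situation arises within the agents' effective horizon. The function $\kappa_n$ is nondecreasing, vanishes for $\beta<1$, and does not depend on $Q$.

**Proposition 1.** *Let $0<\beta'<\infty$ and $\eta>0$. For small $\varepsilon$, agent $-n$ has an alarm rule with round length at most $\varepsilon^{-\beta'-o(1)}$ and yield at least $(\kappa_n(\beta')-\eta)L$.*

No strategy profile does better to first order.

**Proposition 2.** *Let $0<\beta<\beta'<\infty$ and $\eta>0$. For small $\varepsilon$, every strategy profile and every event $B$ as in Section III satisfy*
$$
G_n\le(\kappa_n(\beta')+\eta)L\,N_{-n}+\eta L\,(N_n+1).
$$

We write $\kappa_n(\beta\pm)$ for the one-sided limits.

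**Theorem 4.** *Let $0<\beta<\infty$ and $\gamma_1,\gamma_2>0$. The following hold for all sufficiently small $\varepsilon$.*

1. *If $\gamma_1\gamma_2<\kappa_1(\beta-)\kappa_2(\beta-)$, then all costs with $c^n\le\gamma_nL$, $n=1,2$, are sustainable.*
2. *If $\gamma_1\gamma_2>\kappa_1(\beta+)\kappa_2(\beta+)$, then all costs with $c^n\ge\gamma_nL$, $n=1,2$, are prohibitive.*

*In particular, for all but countably many $\beta$,*
$$
\frac{c^*}{\log(1/\varepsilon)}\longrightarrow\sqrt{\kappa_1(\beta)\kappa_2(\beta)}.
$$

### B. Two states

Let $|\mathcal X|=2$, and let $\bar x$ be the state other than $x$. For $\mu\in\Delta(\mathcal Y^n)$ and $1\le\beta<\infty$ define
$$
\lambda^n_x(\mu)=\sum_y\mu(y)\log\frac{W^n_x(y)}{W^n_{\bar x}(y)},\qquad
v_n(x,\beta)=\max\big\{\lambda^n_x(\mu):D(\mu\|W^n_x)\le(\beta-1)\lambda^n_x(\mu)\big\}.
$$
For $\beta=\infty$ omit the constraint, and set $\kappa_n(\infty)=\sup_{\beta<\infty}\kappa_n(\beta)$. Thus $v_n$ is the highest rate of evidence for which agent $n$ can afford to wait.

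**Theorem 5.** *For two states and $1\le\beta\le\infty$,*
$$
\kappa_n(\beta)=\max_x\Big(1-\frac{D_n(x,\bar x)}{v_{-n}(x,\beta)}\Big)^+.\tag{6}
$$
*The conclusions of Theorem 4 hold for every $\beta\in(0,\infty]\setminus\{1\}$, with $\kappa_n(\beta)$ in place of its one-sided limits.*

**Corollary 1.** *Let both sensors be binary symmetric channels with crossover probability $q\in(0,1/2)$, and let $\ell=\log\frac{1-q}q$. If $0<\beta\le1$, then $c^*/L\to0$. If $1<\beta\le\infty$, then*
$$
\frac{c^*}{L}\longrightarrow\frac{2(q-q_\beta)}{1-2q_\beta},
$$
*where $q_\beta$ is the least $a\in[0,q]$ with $D(\mathrm{Ber}(a)\|\mathrm{Ber}(q))\le(\beta-1)(1-2a)\ell$. The limit is $2q$ whenever $\beta\ge\ell^{-1}\log(1/q)$.*

*Remark 1.* The constant $2q$ has a simple meaning. After a jump, both agents hold log-odds of about $L$ against the truth. A sender who happens to see no errors is convinced after $L/\ell$ periods. By then the receiver has typically collected evidence $(1-2q)L$, so the alarm is worth $2qL$. For sufficiently patient agents, noisier sensors therefore support *higher* costs.

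*Remark 2.* The baseline experiments in [1] use $q=0.4$. With these sensors, no CGT equilibrium shares at a common cost above $\log2-h(0.4)<0.021$ nats, whatever the chain and the discount factor. For $\beta\ge2.26$, Corollary 1 gives $c^*=(0.8+o(1))\log(1/\varepsilon)$.

## VI. Conclusion

Sharing in the DISG can survive at costs far above the value of an observation, because the timing of a transmission is informative. The critical cost grows at most logarithmically in the effective horizon, and the constant in this bound is optimal over all models. For the slowly switching models of Section V, outside countably many values of $\beta$, two separate alarm rules attain the threshold to first order.

The equilibria rely on the sender's indifference, and we do not know whether strict incentives give the same threshold. The exceptional values of $\beta$, and the threshold for slow chains with some zero jump rates, also remain open.

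## Appendix

### Proof of Lemma 1

Write $F=(I^n_t,Y^n_t)$, $A=A^{-n}_t$, $Z=Z^{-n}_t$ and $p=\mathbb P(A=1\mid F)$.

1\) Given $(F,Z)$, the expected reward is a relative entropy. It also equals the expected surprise minus the entropy of the posterior.

2\) If $A=1$, then $r^n_t\le S^n_t$. If $A=0$, Bayes' rule gives $r^n_t\le-\log(1-p)$. Now use $-(1-p)\log(1-p)\le p$.

3\) By the chain rule, $\mathbb E\{r^n_t\mid F\}\le h(p)+p\log|\mathcal X|$. The maximum over $p$ of $h(p)+p(\log|\mathcal X|-c)$ is $\log(1+|\mathcal X|e^{-c})\le|\mathcal X|e^{-c}$.

4\) Fix the value of $I^n_t$ and put $H_j=H(X_{t+j}\mid I^n_{t+j})$. The expected reward at $t+j$ is at most $H_j-H(X_{t+j}\mid I^n_{t+j+1})$. Also $H_{j+1}\le H(X_{t+j}\mid I^n_{t+j+1})+H_P$. Hence the expected reward is at most $H_j-H_{j+1}+H_P$. Finally, $\sum_{j<k}\delta^j(H_j-H_{j+1})\le H_0\le\log|\mathcal X|$. ∎

### Proof of Lemma 2

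By Lemma 1(1), permanent silence earns at least zero. Agent $m$ could switch to it whenever she is about to transmit at $t_0$, without changing her reward at $t_0$. Agent $-m$ could switch to it after seeing $B$. Neither deviation is profitable, which gives (1).

The additional hypotheses then give
$$
(c^m-a)(N_m+1)\le k_mN_{-m},\qquad (c^{-m}-a)N_{-m}\le k_{-m}(N_m+1).
$$
Combine these inequalities and divide by $N_m+1$. ∎

### Proof of Theorem 1

1\) Given $I^n_t$, the action $A^{-n}_t$ is independent of the current state and observations. So $G_n\le g_nN_{-n}$, as in [1, Lemma 1], and Lemma 2 applies with $a=0$.

2\) For $t\ge1$, each state has probability at least $p_0$ given $I^n_t$. Therefore, almost surely,
$$
S^n_t\le\log\frac1{p_0w_0}.\tag{7}
$$
Apply Lemma 1(2) and Lemma 2.

3\) By (1) and Lemma 1(3),
$$
c(N_1+N_2+1)\le G_1+G_2\le c(N_1+N_2)+2|\mathcal X|e^{-c}\frac{\delta}{1-\delta}.\qquad∎
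$$

### Proof of Theorem 2

Consider any play in which agent $n$ obeys her quota, and drop the index $n$. She transmits only when $b_t\ge1$, so $b_t\ge0$.

Suppose that a round starts with balance below $7/3$. During the round the balance stays below $\frac73\delta^{-R}\le28/9$. If she is silent in one of the last two periods, she carries less than $\delta^{-2}\le4/3$ into the next round. Otherwise she carries less than $28/9-2<4/3$. So the next round also starts below $7/3$, and $0\le b_t<4$ always. Iterating (2) gives
$$
\sum_{j\ge t}\delta^{j-t}A_j=b_t+\sum_{j>t,\ R\mid j}\delta^{j-t}\le4+\frac1{1-\delta^R}.\tag{8}
$$

After a violation the peer is silent forever, so silence is optimal. Now take a history without violations, with any belief of agent $n$. While she obeys her quota, her peer's signals do not depend on her actions. Neither do her posteriors or her rewards. By (8), her discounted cost is fixed as well. All obedient continuations therefore have the same payoff.

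Consider a continuation that first violates the quota at a possibly random time $t$. Compare it with one that agrees before $t$ and obeys from $t$ on. The rewards agree up to and including $t$, and the violating continuation earns nothing afterwards.

In the obedient continuation, the peer starts a new round within $R_{-n}$ periods after $t$. Given the state at the start of a round, its states and observations are independent of the past. Each such round thus has conditional expected reward at least $\Gamma_n$, and each period has nonnegative expected reward. Discounted to $t$, these rounds are worth at least $\Gamma_n\delta^{2R_{-n}}/(1-\delta^{R_{-n}})$. By (3) and (8), this covers all remaining costs.

The alarm strategy is therefore optimal at every history. The quota forces a transmission in the first round. ∎

### Proof of Theorem 3

Choose $\theta\in(0,1)$ with $(1-\theta)^3>1-\eta$, and let $p=1-\theta$. Take $\mathcal X=\{0,1,2,3\}$. From $0$ the next state is uniform. States $1$ and $2$ persist with probability $p$, state $3$ persists with probability $p^\theta$, and otherwise the chain returns to $0$. Agent $n$ sees the state if it lies in $\{0,n\}$ and sees $*$ otherwise.

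Let $\Lambda=\log\frac1{1-\delta}$ and
$$
k=\Big\lfloor\frac{(1-\theta)\Lambda}{\log(1/p)}\Big\rfloor,\qquad R=k(k+2)\lceil p^{-k}\rceil+3.
$$
Then $R(1-\delta)\to0$. Let $\tau_n$ be the first period, up to $R-3$, that immediately follows the pattern $0,n,\dots,n$ with $k$ copies of $n$. Whatever the past, a block of $k+2$ periods ends with this pattern with probability at least a constant times $p^k$. Hence $\mathbb P(\tau_n<\infty)\to1$, uniformly in the initial law.

At the alarm the state is $0$ with probability $1-p$, and the reward is then zero. With probability $p$ the state is still $n$. In that case the receiver has seen $0$ followed by $k+1$ stars. The intervening silence is uninformative, since no alarm could yet have been due. Her probability for $n$ is therefore $p^k/(p^k+p^{\theta k})$ before the signal and $1$ after it.

Periods without an alarm contribute nonnegatively, by Lemma 1(1). The yield is thus at least
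$$
(1-o(1))\,p\,(1-\theta)k\log(1/p)=\big((1-\theta)^3-o(1)\big)\Lambda.
$$
Theorem 2 and (4) complete the proof. ∎

### Auxiliary Lemmas for Section V

Let $d=\min_{n,\,x\ne x'}D_n(x,x')$ and $M=\max_{n,x,y}\log(1/W^n_x(y))$. Every integrand in an energy lies in $[0,M]$. Let $\operatorname{dist}(\xi,\xi')$ be the measure of the set where two paths differ. For $0<u\le1$, let $\xi^u(t)=\xi(t/(1+u))$. Error terms below are uniform over priors and strategies.

**Lemma 3.** *The following hold for either agent, whose index is omitted.*

1. *Suppose that $\nu=W_z$ on an interval in which a path visits $z$. Keeping the path at $z$ from that visit to the end of the interval does not increase its energy.*
2. *A path whose energy is finite and less than $1/2$ above the infimum has no jump in $[-1/(2M),0]$.*
3. *If $\xi(0)=\xi'(0)$, then $|s(\xi)-s(\xi')|\le2M\operatorname{dist}(\xi,\xi')$. Also $|s(\xi^u)-s(\xi)|\le u(J(\xi)+1)$.*
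4. *Let $\Phi(\xi;\nu)$ be finite and within $\theta$ of the infimum. Define $\nu^u(t)=\frac{\nu+uW_\xi}{1+u}\big(\frac t{1+u}\big)$. Then $\Phi(\xi^u;\nu^u)\le\Phi(\xi;\nu)$, and every path $\xi'$ satisfies*
$$
\Phi(\xi';\nu^u)\ge\Phi(\xi^u;\nu^u)-\theta+\tfrac{ud}2\operatorname{dist}(\xi',\xi^u).
$$

*Proof.* 1) If the path changes, at least one jump is removed and at most one is added. The integral does not increase.

2\) Making the path constant from just before such a jump saves at least $1$ and adds at most $1/2$.

3\) Replacing $\xi$ by $\xi'$ changes each $V(\xi,x)$ by at most $M\operatorname{dist}(\xi,\xi')$. For the second claim, use $V(\xi,x)\le V(\xi^u,x)\le(1+u)V(\xi,x)$ and $V(\xi,x)\le J(\xi)+1$.

4\) The first claim is convexity of relative entropy. Paths of finite energy for the same record agree near $-\infty$, so it suffices to consider paths $\chi$ that agree there with $\xi$. Since $D(\mu\|W_{x'})-D(\mu\|W_x)$ is linear in $\mu$,
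$$
\Phi(\chi^u;\nu^u)-\Phi(\xi^u;\nu^u)=\Phi(\chi;\nu)-\Phi(\xi;\nu)+u\int D(W_\xi\|W_\chi).
$$
The right side is at least $-\theta+ud\operatorname{dist}(\chi^u,\xi^u)/(1+u)$. ∎

A *window* consists of periods labeled $-T,\dots,0$, with $T=O(L)$. A state sequence $\mathbf x$ on it defines the path $\xi_{\mathbf x}(t)=x_{\max\{\lfloor Lt\rfloor,-T\}}$, with $J(\mathbf x)$ jumps. Given $x_{-T}$, its probability is $\exp\{-LJ(\mathbf x)+O(J(\mathbf x)+1)\}$.

At most $|\mathcal X|(|\mathcal X|T)^j$ sequences have $j$ jumps. Consequently, if $\varphi(\mathbf x)\ge J(\mathbf x)$ for all $\mathbf x$, then uniformly for bounded $b\ge0$,
$$
\sum_{\mathbf x:\ \varphi(\mathbf x)\ge b}\exp\big\{-L\varphi(\mathbf x)+O\big((J(\mathbf x)+1)L^{2/3}\big)\big\}\le\varepsilon^{b-o(1)}.\tag{9}
$$
Indeed, there are $L^{O(1)}$ terms with $j\le b+1$, and the others are bounded by a geometric series in $j$.

**Lemma 4.** *Fix $J_0$ and let $K_0=(J_0+3)/d$. Suppose that the true sequence $\mathbf x$ has at most $J_0$ jumps and is constant during its first $\lceil K_0L\rceil\le T$ periods. Let $p$ be the posterior of the last state, computed from agent $n$'s observations in the window and an initial law of the form $\pi P$. With conditional probability $1-o(1)$ given $\mathbf x$, for all $\pi$,*
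$$
-\log p(x_0)=L\,s_n(\xi_{\mathbf x})+o(L).
$$

*Proof.* By Hoeffding's inequality [13] and a union bound, with probability $1-o(1)$ all intervals $I$ and states $x'$ satisfy
$$
\Big|\sum_{l\in I}\Big(\log\frac{W^n_{x_l}(Y^n_l)}{W^n_{x'}(Y^n_l)}-D_n(x_l,x')\Big)\Big|\le L^{2/3}.
$$
Up to a common factor, the posterior weight of a sequence $\mathbf x'$ then has the form of a term in (9), with
$$
\varphi(\mathbf x')=-\frac{\log(\pi P)(x'_{-T})}{L}+J(\mathbf x')+\int_{-T/L}^0D_n(\xi_{\mathbf x},\xi_{\mathbf x'}).
$$
The first summand lies in $[0,1+o(1)]$. By (9),
$$
p(x)\propto\varepsilon^{U(x)+o(1)},\qquad U(x)=\min_{\mathbf x':\,x'_0=x}\varphi(\mathbf x')\le J_0+2+o(1).\tag{10}
$$
So far we have not used the constant initial stretch.

Let $z=x_{-T}$. A sequence that avoids $z$ throughout that stretch has $\varphi\ge J_0+3$, so every minimizer in (10) visits $z$ there. As in Lemma 3(1), we may assume that it is at $z$ in the last period of the stretch. Thus $U(x)$ is a constant, independent of $x$, plus the least cost of continuing from that point to $x$. By Lemma 3(1) and rounding of jump times, this least cost is $V_n(\xi_{\mathbf x},x)+O(1/L)$. Normalizing (10) proves the claim. ∎

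### Proof of Proposition 1

Here $\Phi$ and $W$ refer to the sender $-n$. Write $\kappa=\kappa_n(\beta')$. Yields are nonnegative, so we may assume $\kappa>\eta$.

**Step 1: a strict minimizer.** Choose $(\xi,\nu)$ in (5) with $s_n(\xi)>\kappa-\eta/4$. Then $J_0=J(\xi)\ge1$. Let $z$ be the initial state of $\xi$, and replace $\nu$ by $W_z$ before the first jump. The energy of $\xi$ does not increase. It remains a minimizer, because by Lemma 3(1) its competitors may be taken equal to $z$ until that jump.

Apply Lemma 3(4) with $\theta=0$ and small $u$, and rename the resulting pair $(\xi,\nu)$. For some $\alpha>0$ we now have
$$
s_n(\xi)>\kappa-\eta/2,\qquad b:=\Phi(\xi;\nu)\le\beta',\qquad \Phi(\xi';\nu)\ge b+\alpha\operatorname{dist}(\xi',\xi)\ \text{ for all }\xi'.\tag{11}
$$
The entries of $\nu$ are bounded away from zero.

**Step 2: alarming words.** Choose $K$ so that the first jump of $\xi$ is later than $-K+(\beta'+3)/d+1$. Let $T=\lceil KL\rceil$, let $x^*_l=\xi(l/L)$, and let $\nu_l$ be the average of $\nu$ over $[l/L,(l+1)/L)$. Call the sender's word $\mathbf y=(y_{-T},\dots,y_{-1})$ *alarming* if
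$$
\Big|\sum_{l\in I}\big(\mathbf 1_{\{y_l=y\}}-\nu_l(y)\big)\Big|\le L^{2/3}\quad\text{for all intervals }I\text{ and letters }y.
$$
Let $\rho$ be the probability, starting from $z$, that the states are $\mathbf x^*$ and the word is alarming. Since $J_0\ge1$, we have $\rho=O(\varepsilon)$.

Under the product law $\bigotimes_l\nu_l$, with probability $1-o(1)$ the word is alarming and
$$
\sum_l\log\frac{\nu_l(y_l)}{W_{x^*_l}(y_l)}\le L(b-J_0)+o(L).
$$
This follows from Hoeffding's inequality and convexity of relative entropy. Changing measure gives $\rho\ge\varepsilon^{b+o(1)}$.

**Step 3: an alarming word identifies the path.** For an alarming word,
$$
\mathbb P(\mathbf x,\mathbf y\mid x_{-T})=\exp\big\{-H_0-L\varphi(\mathbf x)+O\big((J(\mathbf x)+1)L^{2/3}\big)\big\},
$$
where $H_0=L\int_{-T/L}^0H(\nu(t))\,dt$ and $\varphi(\mathbf x)=J(\mathbf x)+\int_{-T/L}^0D(\nu\|W_{\xi_{\mathbf x}})$. In particular, $\varphi(\mathbf x^*)=b+o(1)$.

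Fix a small $\zeta\in(0,1)$. Call $\mathbf x$ *good* if it starts at $z$ and $\varphi(\mathbf x)<b+\zeta$.

Any sequence that starts elsewhere has $\varphi\ge b+1$. If it avoids $z$ until the first jump of $\xi$, this follows from the choice of $K$. Otherwise, replacing the part before its first visit by $z$ saves at least one jump, and (11) applies. Comparing with $\mathbf x^*$ word by word and using (9), we obtain for every initial state
$$
\mathbb P(\text{the word is alarming and the sequence is not good})\le\rho\,\varepsilon^{\zeta-o(1)}.\tag{12}
$$

By (11), a good sequence has $\operatorname{dist}(\xi_{\mathbf x},\xi)\le\zeta/\alpha$ and $|J(\mathbf x)-J_0|\le\zeta+M\zeta/\alpha$. By Lemma 3(2), $\xi$ has no jump at $0$. For small $\zeta$, therefore, $\xi_{\mathbf x}$ is $\xi$ with slightly displaced jump times. It satisfies the hypotheses of Lemma 4, and $s_n(\xi_{\mathbf x})\ge\kappa-3\eta/4$ by Lemma 3(3).

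**Step 4: the rule.** A round consists of one idle period, then $k=\lceil L/\rho\rceil$ consecutive windows, then two more periods. Its length is at most $\varepsilon^{-\beta'-o(1)}$. Let $\tau$ be the last period of the first window with an alarming word. By (12) and a union bound, with probability $1-o(1)$ every such window is good.

Let $k_z$ be the number of windows that start at $z$. The chain has a positive stationary law $\varpi$ independent of $\varepsilon$. Each step contracts total variation by a factor at most $1-a\varepsilon$, for a fixed $a>0$. Hence $k_z$ has mean $\varpi(z)k+O(1/\varepsilon)$ and variance $O(k/\varepsilon)$. Since $k\varepsilon\to\infty$, we have $k_z\ge\varpi(z)k/2$ with probability $1-o(1)$.

Given the past, each window that starts at $z$ is alarming with probability at least $\rho$. Therefore
$$
\mathbb P(\tau=\infty)\le o(1)+(1-\rho)^{\varpi(z)k/2}=o(1).
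$$

No transmission is possible inside a window before its last period. Until then, the receiver's belief is a posterior of the kind considered in Lemma 4. Given the states, her observations are independent of $\tau$. Thus, with probability $1-o(1)$, we have $\tau<\infty$ and $S^n_\tau\ge(\kappa-3\eta/4-o(1))L$. By Lemma 1(1), the yield is at least
$$
\mathbb E\{S^n_\tau\mathbf 1_{\{\tau<\infty\}}\}-\log|\mathcal X|\ge(\kappa-\eta)L.\qquad∎
$$

### Proof of Proposition 2

All probabilities are conditional on $B$. Represent randomization by independent private seeds, one for each agent and period. Write $\kappa=\kappa_n(\beta')$ and put
$$
J_0=\lfloor\beta'\rfloor,\qquad K_0=(J_0+3)/d,\qquad T_*=(J_0+1)\lceil K_0L\rceil+1.
$$
Divide the periods after $t_0$ into blocks of length $T_*$, numbered $0,1,\dots$. A period $t$ in block $j\ge1$ is *quiet* if nobody has transmitted from the start of block $j-1$ through time $t-1$.

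**Step 1: periods that are not quiet.** Such a period lies in block $0$, or within $2T_*$ periods after a transmission made after $t_0$. Conditional expected rewards are nonnegative, so we may overcount. Since $H_P=O(\varepsilon L)$, Lemma 1(4) bounds the contribution of these periods to $G_n$ by $O(1+N_1+N_2)$.

**Step 2: the effect of silence.** Fix $j\ge1$, and let $t_1$ be the start of block $j-1$. Let $\sigma$ be the first period of blocks $j-1$ and $j$ in which the sender $-n$ would transmit if the receiver stayed silent from $t_1$ on. Put $\sigma=\infty$ if there is none. This time has three properties:

- The event $\{\sigma=t\}$ depends only on $I^{-n}_{t_1}$, the sender's observations in $[t_1,t)$, and her seeds.
- If $\sigma<\infty$, somebody actually transmits in these two blocks.
- A transmission by the sender in a quiet period of block $j$ occurs at $\sigma$.

For $t$ in block $j$, let $F_t=(I^n_{t_1},Y^n_{t_1},\dots,Y^n_t)$ and define
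$$
p_t(x)=\mathbb P(X_t=x\mid F_t),\qquad f_t(x)=\mathbb P(\sigma\ge t\mid F_t,X_t=x).
$$
Whether the receiver would stay silent before $t$ against a silent sender depends only on $F_t$ and her own new seeds. In a quiet period her posterior is therefore proportional to $p_t(x)f_t(x)$. Hence
$$
S^n_t\le-\log p_t(X_t)-\log f_t(X_t).\tag{13}
$$
Writing $f=f_t(X_t)$, we have
$$
\mathbb P(\sigma=t,\ f<L^{-2})\le\mathbb E\{f\mathbf 1_{\{f<L^{-2}\}}\}\le2L^{-2}\,\mathbb E\{1-f\}\le2L^{-2}\,\mathbb P(\sigma<\infty).
$$
Sum over the $O(L)$ periods of the block. At $t=\sigma$, the last term of (13) is at most $2\log L$, except on an event of probability $o(1)\mathbb P(\sigma<\infty)$.

**Step 3: the true path nearly minimizes the sender's energy.** Consider the window $t-T,\dots,t$, where $1\le T<T_*$. Cut the sender's word $\mathbf y$, which ends at $t-1$, into pieces of length $\lceil\sqrt L\rceil$, the last possibly shorter. Let the record $\nu_{\mathbf y}$ be the empirical distribution on each piece, and $W^{-n}_{x_{-T}}$ before the window. Let $H_{\mathbf y}$ be the sum, over the pieces, of length times empirical entropy. Then
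$$
\mathbb P(\mathbf x,\mathbf y\mid x_{-T})=\exp\big\{-H_{\mathbf y}-L\,\Phi_{-n}(\xi_{\mathbf x};\nu_{\mathbf y})+O\big((J(\mathbf x)+1)\sqrt L\big)\big\},\tag{14}
$$
because the likelihood formula is exact on pieces without a jump.

The infimum of $\Phi_{-n}(\cdot;\nu_{\mathbf y})$ is $O(1)$. By Lemma 3(1) and rounding, a sequence starting at $x_{-T}$ attains it up to $O(1/L)$.

Fix $\theta>0$. Condition on everything before the window, on $x_{-T}$, on $\mathbf y$ and on the seeds. This determines whether $\sigma=t$. By (9) and (14), the true path exceeds the infimum by more than $\theta$ with conditional probability at most $\varepsilon^{\theta-o(1)}$.

There are $e^{O(\sqrt L\log L)}$ possible records, and each arises from at most $e^{H_{\mathbf y}}$ words, by the bound on the size of a type class [14]. So (9) and (14) also give
$$
\mathbb P\big(\Phi_{-n}(\xi_{\mathbf x};\nu_{\mathbf y})>\beta'\big)\le\varepsilon^{\beta'-o(1)}.
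$$

Take a union bound over $t$ and $T$. Outside an event of probability
$$
o(1)\,\mathbb P(\sigma<\infty)+\varepsilon^{\beta'-o(1)},\tag{15}
$$
the following holds whenever $\sigma$ lies in block $j$. In every window ending at $\sigma$ with $T<T_*$, the true path has energy at most $\beta'$ and within $\theta$ of the infimum.

**Step 4: the receiver's surprise.** In this situation the longest window contains at most $J_0$ jumps. One of its $J_0+1$ stretches of length $\lceil K_0L\rceil$ is therefore constant. Take the window that begins with the first such stretch, and call its path and record $(\xi,\nu)$.

Form $(\xi^u,\nu^u)$ as in Lemma 3(4). The energy $\Phi_{-n}(\cdot;\nu^u)$ has a minimizer $\chi$. Indeed, by Lemma 3(1) it suffices to consider at most $J_0$ jumps in a compact interval, and the energy is lower semicontinuous in the jump times. The energy of $\chi$ is at most $\beta'$, so $s_n(\chi)\le\kappa$.

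By Lemma 3(4), $\xi^u$ is within $\theta$ of the minimum and $\operatorname{dist}(\chi,\xi^u)\le2\theta/(ud)$. If $\theta$ is small relative to $u$, Lemma 3(2) forces $\chi(0)=\xi^u(0)$. Lemma 3(3) then gives
$$
s_n(\xi)\le\kappa+\frac{4M\theta}{ud}+u(J_0+1)\le\kappa+\frac\eta4,
$$
where we choose first $u$ and then $\theta$ small.

The window was selected using only the states and $\sigma$. Given these, the sender's observations, and everything before $t_1$, the receiver's observations in the window retain their product law. So Lemma 4 applies to $p_\sigma$. With (13), this shows that the probability of a quiet transmission by the sender in block $j$ with $S^n_\sigma>(\kappa+\eta/2)L$ is bounded by an expression of the form (15).

**Step 5: summation.** By (7), $S^n_t=O(L)$ always. Write $\sigma_j$ for the time $\sigma$ of block $j$. By Lemma 1(2), quiet periods contribute to $G_n$ at most
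$$
\big(1+(\kappa+\eta/2)L\big)N_{-n}+o(L)\sum_{j\ge1}\delta^{jT_*}\,\mathbb P(\sigma_j<\infty)+\frac{\varepsilon^{\beta'-o(1)}}{1-\delta}.\tag{16}
$$
Each transmission lies in at most two pairs of consecutive blocks. The sum over $j$ is thus at most $2\delta^{-T_*}(N_1+N_2)$, and $\delta^{T_*}\to1$ because $\beta>0$. The last term tends to zero because $\beta'>\beta$. Adding the bound from Step 1 proves the proposition. ∎

### Proof of Theorem 4

1\) Choose $\beta'<\beta$, $0<\eta<\min_n\kappa_n(\beta')$ and $\omega$ such that
$$
\frac{\gamma_1}{\kappa_1(\beta')-\eta}<\omega<\frac{\kappa_2(\beta')-\eta}{\gamma_2}.
$$
Take the rules of Proposition 1. Append idle periods so that $R_1/R_2\to\omega$, keeping $R_n\le\varepsilon^{-\beta'-o(1)}$. This does not reduce the yields. Then $R_n(1-\delta)\to0$ and (4) holds, so Theorem 2 applies.

2\) Choose $\beta'>\beta$ and $0<\eta<\min_n\gamma_n$ such that
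$$
(\gamma_1-\eta)(\gamma_2-\eta)>(\kappa_1(\beta')+\eta)(\kappa_2(\beta')+\eta).
$$
By Proposition 2, an equilibrium with a transmission would contradict Lemma 2 with $a=\eta L$.

The last statement follows because monotone functions have at most countably many discontinuities. ∎

### Proof of Theorem 5

**Upper bound in (6).** Let $1\le\beta<\infty$, and let $(\xi,\nu)$ be admissible in (5). Constant paths have $s_n=0$, so suppose that the last jump is to $x$, at time $-a$. By Lemma 3(2), $a>0$. Let $\mu$ be the average of $\nu$ on $[-a,0]$.

Deleting the last jump cannot lower the energy, so $a\lambda^{-n}_x(\mu)\ge1$. By convexity, $aD(\mu\|W^{-n}_x)\le\beta-1$. Hence $\mu$ is feasible for $v=v_{-n}(x,\beta)$, and $a\ge1/v$.

Now consider any path ending at $\bar x$, with the receiver's record $W^n_\xi$. If it visits $x$ in $[-a,0]$, keeping it there does not raise its energy. Otherwise, switching it to $x$ at $-a$ raises its energy by at most $1-aD_n(x,\bar x)$. Thus $s_n(\xi)\le(1-D_n(x,\bar x)/v)^+$.

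**Lower bound in (6).** Fix $x$, and let $\mu$ attain $v$. Let $\xi$ jump once, from $\bar x$ to $x$ at time $-1/v$. Let $\nu$ be $W^{-n}_{\bar x}$ before the jump and $\mu$ after it. The energy is $1+D(\mu\|W^{-n}_x)/v\le\beta$.

The constant path $\bar x$ has the same energy. Every other path of finite energy has at least one jump and a pointwise no smaller integrand. So $\xi$ is a minimizer. Moreover, $V_n(\xi,x)=1$ and $V_n(\xi,\bar x)=\min\{D_n(x,\bar x)/v,2\}$. This proves (6) for finite $\beta$.

**Continuity.** The function $v_n(x,\cdot)$ is right-continuous on $[1,\infty)$ by compactness. It is left-continuous on $(1,\infty)$, because mixing a feasible $\mu$ with $W^n_x$ makes the constraint strict. For large $\beta$, the point mass on a letter of maximal likelihood ratio is feasible, so $v_n(x,\beta)=v_n(x,\infty)$. This proves (6) at $\beta=\infty$, and the second assertion for finite $\beta\ne1$.

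**The case $\beta=\infty$.** The proof of Theorem 4(1) applies with a large finite $\beta'$.

For the converse, repeat the proof of Proposition 2 with $T_*=\lceil L/d\rceil+1$. In Step 3 keep only the requirement that the energy be within $\theta$ of the infimum. The second term of (15) and the last term of (16) then disappear. Step 4 is replaced by the following argument.

Let $x=X_\sigma$ and $v=v_{-n}(x,\infty)\ge d$. Deleting a last jump at time $-a$ changes the energy by at most $av-1$, so $a\ge(1-\theta)/v$. The state therefore equals $x$ on the window $\sigma-k,\dots,\sigma$, where $k=\lfloor(1-\theta)L/v\rfloor$.

Apply (10) to this window. We have $U(x)\le1+o(1)$. A sequence ending at $\bar x$ either is constant or visits $x$, so $U(\bar x)\ge\min\{kD_n(x,\bar x)/L,\,U(x)\}$. Hence, with conditional probability $1-o(1)$,
$$
-\log p_\sigma(x)\le\big(L-kD_n(x,\bar x)\big)^++o(L)\le\big(\kappa_n(\infty)+\theta+o(1)\big)L.
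$$
Taking $\theta$ small gives Proposition 2 with $\kappa_n(\infty)$, and Lemma 2 applies as before. ∎

### Proof of Corollary 1

If $\mu$ puts mass $a$ on the erroneous letter, then $\lambda^n_x(\mu)=(1-2a)\ell$. Thus, for $\beta\ge1$, we have $v_n(x,\beta)=(1-2q_\beta)\ell$, while $D_n(x,\bar x)=(1-2q)\ell$. Substituting in (6) gives the stated limit for $\beta>1$.

The value $q_\beta$ is zero exactly when $-\log(1-q)\le(\beta-1)\ell$, that is, when $\beta\ge\ell^{-1}\log(1/q)$. Finally, $\kappa_n(1+)=\kappa_n(1)=0$, so Theorem 4(2) covers $0<\beta\le1$. ∎
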